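\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem*{rk}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}

\title{On the Stechkin Problem in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stechkin's problem asks how accurately an unbounded linear operator, such as a derivative, can be approximated on a smoothness class by operators of prescribed norm.
A lower bound has been available since 1967, but in Hilbert spaces it was known to be attained only in special situations.
We show that it is always attained, and that a regularization map with a suitable cross term attains it.
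For the $k$th derivative in $L_2(0,\infty)$ under a bound on the $n$th derivative, previously treated for $(k,n)=(1,2)$, we obtain the exact error and an explicit extremal operator for all $0<k<n$.
We also prove that the same linear maps are exactly minimax among all estimators when the observation errors are only known to have zero mean and bounded second moment.
\end{abstract}

\section{Introduction}

In many recovery tasks, the quantity to be estimated does not depend continuously on the data, so accuracy must be traded for stability.
Numerical differentiation is the standard example: shrinking the step of a difference quotient reduces its error on smooth functions but amplifies noise.
The same tension arises in analytic continuation and in the reconstruction of a graph signal from a few labels.
Stechkin \cite{Ste} asked for the exact terms of this trade: what is the smallest error of a linear method of norm at most $N$, and which method achieves it?

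The question has generated a large literature, surveyed in \cite{Are,AA}.
Stechkin derived a lower bound from inequalities of Landau--Kolmogorov type.
This bound is attained for linear functionals \cite{Gab}, for derivatives in $L_2(\bR)$ \cite{ST}, and for suitable functions of a self-adjoint operator \cite{BBK}.
The last two results rest on diagonalizing all the operators involved at once.
That tool is already unavailable for derivatives in $L_2(0,\infty)$.
There, the sharp inequalities have long been known for all orders \cite{Lyu,Kup}, yet Stechkin's problem for the first derivative under a bound on the second was solved only in 2014, by Arestov and Filatova \cite{AF}.
To the best of our knowledge, the other orders have remained open, as has the general Hilbert case.

In this article, we settle both, starting from an idea that Foucart, Liao, and Veldt \cite{FLV} used for graph signals.
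They convert a semidefinite inequality, supplied by a lower bound, into a regularization map whose error matches that bound.
Stechkin's bound supplies a whole one-parameter family of such inequalities, and no single member suffices.
We merge the family into one inequality containing a cross term, after which the conversion goes through.
The cross term also leads to an exact minimax theorem for random observation errors.
Finally, on the half-line, the equality cases of the semidefinite inequalities produce an extremal operator given by a simple formula.

\section{The Viewpoint of Optimal Recovery}

Let $F$ be a real vector space and let $R$, $\La$, $Q$ be linear maps from $F$ into real Hilbert spaces $H_R$, $H_\La$, $H_Q$.
No continuity or commutativity is assumed.
An unknown $f$ belongs to the model set
$$
\cK = \{ f \in F : \|Rf\| \le \eps \}, \qquad \eps>0,
$$
it is observed through $\La f$, and the quantity of interest is $Qf$.
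For differentiation, one takes $Rf=f^{(n)}$, $\La f=f$, and $Qf=f^{(k)}$.
For graph signals, $R$ is the square root of the Laplacian and $\La$ is the restriction to the labeled vertices.

A recovery map $\Delta: H_\La \to H_Q$ will be assessed in two ways.
\begin{itemize}
\item {\em In Stechkin's setting}, its worst-case error is
$$
{\rm wce}(\Delta) = \sup_{f \in \cK} \|Qf - \Delta(\La f)\|,
$$
and the problem is to determine, along with a minimizer,
$$
E(N) = \inf\{ {\rm wce}(\Delta) : \Delta \mbox{ linear}, \ \|\Delta\| \le N \}.
$$
\item {\em In the random setting}, $\Delta$ is any Borel map and
$$
{\rm mse}(\Delta) = \sup_{f \in \cK} \, \sup_e \, \bE \|Qf - \Delta(\La f + e)\|^2 .
$$
The inner supremum is over all random vectors with $\bE e = 0$ and $\bE\|e\|^2 \le \eta^2$, where $\eta>0$ is given.
\end{itemize}

Both answers will be expressed through
$$
a_N = \sup\{ \|Qf\| - N\|\La f\| : \|Rf\| \le 1 \} \in [0,\infty].
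$$
By homogeneity, a finite $a_N$ is the least $a \ge 0$ such that
\begin{equation}
\label{Add}
\|Qf\| \le a\|Rf\| + N\|\La f\| \qquad \mbox{for all } f \in F.
\end{equation}
Stechkin's lower bound reads $E(N) \ge \eps a_N$.

\section{Selection of the Regularizer}

We first describe the regularization maps to be used, and then establish their optimality in each of the two settings.

\subsection{Regularization with a cross term}

Lemma~3 of \cite{FLV} says that an inequality $\|Qf\|^2 \le c\|Rf\|^2 + d\|\La f\|^2$ certifies the performance of the minimizer of $c\|Rf\|^2 + d\|\La f-y\|^2$.
It was used there, and in infinite dimensions in \cite{FL}, to make explicit a theorem of Melkman and Micchelli \cite{MM} on errors of known size.
Now \eqref{Add} is equivalent to the family of such inequalities
\begin{equation}
\label{Fam}
\|Qf\|^2 \le \frac{a^2}{1-\tau}\|Rf\|^2 + \frac{N^2}{\tau}\|\La f\|^2,
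\qquad \tau \in (0,1).
\end{equation}
Each member yields its own map, which controls one combination of accuracy and stability.
In general, none of these maps solves Stechkin's problem, see \S 3 of the supplementary material.

We therefore enlarge the class of regularizers.
Given a linear map $W: H_\La \to H_R$ with $\|W\| \le 1$, set
$$
\Phi(u,v) = a^2\|u\|^2 + 2aN \langle Wv,u\rangle + N^2\|v\|^2 .
$$
This quadratic form is nonnegative.
We call $W$ a {\em certificate} if
\begin{equation}
\label{Cert}
\|Qf\|^2 \le \Phi(Rf,\La f) \qquad \mbox{for all } f \in F.
\end{equation}
The associated regularization map is
$$
\Delta_W(y) = \lim_{j \to \infty} Q f_j,
$$
where $(f_j)$ is any minimizing sequence for $f \mapsto \Phi(Rf,\La f-y)$.

\subsection{Genuine optimality in Stechkin's setting}

The cross term will come from a second quadratic minimization.
Call {\em path} a compactly supported, continuously differentiable function $\varphi: [0,\infty) \to F$ made of finitely many polynomial pieces.
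With $M(f) = a^2\|Rf\|^2 + N^2\|\La f\|^2 - \|Qf\|^2$, define
\begin{align*}
I(\varphi) & = \int_0^\infty \big[ a^2\|R\varphi''\|^2 + M(\varphi') + N^2\|\La\varphi\|^2 \big] dt,\\
J(f,g) & = \inf\{ I(\varphi) : \varphi(0)=f, \ \varphi'(0)=g \}.
\end{align*}

\begin{thm}
\label{ThmMain}
Let $N \ge 0$.
Every $N$-Lipschitz map $\Delta$, linear or not, satisfies ${\rm wce}(\Delta) \ge \eps a_N$.
If $a=a_N$ is finite, then there is a certificate $W$ such that
\begin{equation}
\label{DefW}
4aN \langle W\La f, Rg \rangle = J(f,g) - J(f,-g), \qquad f,g \in F,
\end{equation}
and the linear map $\Delta_W$ satisfies $\|\Delta_W\| \le N$ and ${\rm wce}(\Delta_W) = \eps a_N$.
In all cases,
$$
E(N) = \eps \, a_N .
$$
\end{thm}

The argument rests on two lemmas, proved in \S 1 and \S 2.
The first one merges the family \eqref{Fam}; its proof adapts the storage-function argument of Willems \cite{Wil}.
The second one extends \cite[Lemma 3]{FLV}, which corresponds to $W=0$.

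\begin{lem}
\label{LemMerge}
If \eqref{Add} holds, then $J$ is finite-valued and there is a certificate $W$ satisfying \eqref{DefW}.
\end{lem}

\begin{lem}
\label{LemReg}
For any certificate $W$, the map $\Delta_W$ is well defined and linear, and for all $f \in F$ and $y \in H_\La$,
\begin{equation}
\label{Err}
\|Qf - \Delta_W(y)\| \le a\|Rf\| + N\|\La f - y\|.
\end{equation}
\end{lem}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
If $\Delta$ is $N$-Lipschitz and $f \in \cK$, then
\begin{align*}
2\|Qf\| & \le \|Qf - \Delta(\La f)\| + \|\Delta(\La f) - \Delta(-\La f)\|\\
& \quad + \|\Delta(-\La f) - Q(-f)\|\\
& \le 2\,{\rm wce}(\Delta) + 2N\|\La f\|.
\end{align*}
Taking the supremum over $f$ gives ${\rm wce}(\Delta) \ge \eps a_N$.
If $a=a_N$ is finite, then \eqref{Add} holds and Lemma~\ref{LemMerge} provides $W$.
In \eqref{Err}, the choice $f=0$ gives $\|\Delta_W\| \le N$, and the choice $y=\La f$ gives ${\rm wce}(\Delta_W) \le \eps a_N$.
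\end{proof}

\begin{rk}
The bare existence of a linear map satisfying \eqref{Err} can also be extracted from a Hahn--Banach decomposition of bilinear forms used in operator space theory \cite{PS,HM}.
In finite dimensions, it is closely related to the description of ellipsoids inscribed in a sum of two ellipsoids \cite{KV}.
We are not aware that either fact has been connected with Stechkin's problem, and neither is used here.
\end{rk}

\begin{rk}
Complex scalars are covered: if $\Delta$ is real-linear and satisfies \eqref{Err}, then so does the complex-linear map $y \mapsto (\Delta(y) - i\Delta(iy))/2$.
On the other hand, $E(N)=\eps a_N$ can fail if any one of the three norms is not Hilbertian, see \S 3.
\end{rk}

\subsection{Genuine optimality in the random setting}

For Gaussian errors, linear maps are in general only asymptotically minimax \cite{Pin} or nearly minimax \cite{Don}.
When only means and variances are prescribed, exact optimality of linear maps was proved by Krivosheev \cite{Kri} and Osipenko \cite{Osi}.
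Their results concern diagonal or multiplication operators, with a variance bound on each coordinate.
With a bound on the total variance, no structural assumption is needed, as the next result shows.
Its proof is in \S 4.

\begin{thm}
\label{ThmRandom}
One has
$$
\inf_{\Delta} {\rm mse}(\Delta) = \min_{N \ge 0} \big( \eps^2 a_N^2 + \eta^2 N^2 \big),
$$
where the infimum is over all Borel maps.
When this value is finite, it is attained by the linear map $\Delta_W$ of Theorem~\ref{ThmMain} for a minimizing $N$.
\end{thm}

\section{Differentiation on the Half-Line}

In this section, $0<k<n$ are integers, $\theta=k/n$, and $F$ is the Sobolev space $W_2^n(0,\infty)$.
We take $Rf=f^{(n)}$, $\La f=f$, and $Qf=f^{(k)}$, all in $L_2(0,\infty)$.
Let $K=K_{n,k}$ be the best constant in the classical inequality
\begin{equation}
\label{Kol}
\|f^{(k)}\| \le K \|f\|^{1-\theta} \|f^{(n)}\|^{\theta}.
\end{equation}
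Procedures computing $K$ are given in \cite{Lyu,Kup}, see also \cite{KZ}.
Equality holds for some $f_*$ with $\|f_*\| = \|f_*^{(n)}\| = 1$, and such an $f_*$ is an exponential polynomial (a short proof of this known fact is included in \S 5).
Fix one, and consider its dilates
$$
f_t(x) = t^{1/2} f_*(tx), \qquad t>0.
$$
These functions are far from orthogonal.
Nonetheless, an extremal operator is obtained by differentiating each of them and damping it according to
$$
m(t) = \frac{1-t^{2(n-k)}}{1-t^{2n}}, \qquad m(1) = 1-\theta .
$$

\begin{thm}
\label{ThmHalf}
For every $N>0$,
\begin{equation}
\label{Value}
E(N) = \eps\, \theta (1-\theta)^{(n-k)/k} K^{n/k} N^{-(n-k)/k}.
\end{equation}
With $r>0$ defined by $N=(1-\theta)Kr^k$, there is a unique bounded linear operator $\Delta$ on $L_2(0,\infty)$ such that
$$
\Delta f_t = m(t/r)\, f_t^{(k)} \qquad \mbox{for all } t>0.
$$
It satisfies $\|\Delta\| = N$ and ${\rm wce}(\Delta) = E(N)$.
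\end{thm}

The value \eqref{Value} already follows from Theorem~\ref{ThmMain}.
The formula for $\Delta$ requires two more lemmas, proved in \S 6 and \S 7.

\begin{lem}
\label{LemSpan}
For finite sums $f = \sum_j c_j f_{t_j}$ and $g = \sum_j c_j m(t_j) f_{t_j}^{(k)}$, one has
$$
\|g\| \le (1-\theta)K\|f\|,
\qquad
\|f^{(k)} - g\| \le \theta K \|f^{(n)}\|.
$$
\end{lem}

\begin{lem}
\label{LemDense}
The functions $f_t$, $t>0$, span a dense subspace of $W_2^n(0,\infty)$, and hence of $L_2(0,\infty)$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{ThmHalf}]
By the first inequality of Lemma~\ref{LemSpan}, the assignment $f \mapsto g$ is well defined.
By Lemma~\ref{LemDense}, it extends uniquely to an operator $\Delta_1$ on $L_2(0,\infty)$ of norm at most $(1-\theta)K$, and the second inequality extends to all of $F$.

Let $U_rf = r^{1/2}f(r\,\cdot)$, a unitary operator, and set $\Delta = r^k U_r \Delta_1 U_r^{-1}$.
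Then $\Delta f_t = m(t/r) f_t^{(k)}$, $\|\Delta\| \le N$, and
$$
\|f^{(k)} - \Delta f\| \le \theta K r^{k-n}\|f^{(n)}\|, \qquad f \in F.
$$
Since $\|f_r\|=1$, $\|f_r^{(k)}\|=Kr^k$, and $\|f_r^{(n)}\|=r^n$, we have $\|\Delta f_r\|=N$ and
$$
a_N \ge r^{-n}(Kr^k - N) = \theta K r^{k-n}.
$$
Therefore ${\rm wce}(\Delta) = E(N) = \eps\theta Kr^{k-n}$, which is \eqref{Value}.
\end{proof}

For $(k,n)=(1,2)$, one has $K=\sqrt2$, and $f_*$ is a multiple of $e^{-x/2}\sin(\sqrt3x/2-\pi/3)$.
Here $m(t)=1/(1+t^2)$, and we recover the value $E(N)=\eps/(2N)$ of \cite{AF}.
For $(k,n)=(1,3)$, the constant $K^3 = 3\sqrt3(\sqrt2+1)/2$ from \cite{Kup} gives
$$
E(N) = \frac{2\sqrt3(\sqrt2+1)}{9} \, \frac{\eps}{N^2}.
$$
For all orders, Theorem~\ref{ThmRandom} shows that these operators also solve the random problem, whose value is
$$
\inf_\Delta {\rm mse}(\Delta) = \theta^\theta(1-\theta)^{1-\theta} K^2 \eps^{2\theta}\eta^{2-2\theta}.
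$$

Our last consequence concerns generators of semigroups, for which an upper estimate in the case $(k,n)=(1,2)$ was given in \cite{BF}.

\begin{cor}
Let $T$ generate a strongly continuous contraction semigroup on a Hilbert space.
For $R=T^n$, $\La={\rm Id}$, and $Q=T^k$ on the domain of $T^n$, the error $E(N)$ is at most the right-hand side of \eqref{Value}.
No smaller bound is valid for all such $T$.
\end{cor}

\begin{proof}
By results of Kato \cite{Kat} for $n=2$ and Chernoff \cite{Che} in general, $\|T^kf\| \le K_{n,k}\|f\|^{1-\theta}\|T^nf\|^\theta$ on the domain of $T^n$.
Hence $a_N \le \sup_{\delta \ge 0}(K\delta^{1-\theta} - N\delta)$, and Theorem~\ref{ThmMain} gives the bound.
Differentiation generates the left shifts on $L_2(0,\infty)$, so the bound is attained.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Are} V. V. Arestov, Approximation of unbounded operators by bounded operators and related extremal problems, {\em Russian Math. Surveys} 51 (1996).

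\bibitem{AA} V. V. Arestov and R. R. Akopyan, Stechkin's problem on the best approximation of an unbounded operator by bounded ones and related problems, {\em Trudy Inst. Mat. Mekh. UrO RAN} 26 (2020).

\bibitem{AF} V. V. Arestov and M. A. Filatova, Best approximation of the differentiation operator in the space $L_2$ on the semiaxis, {\em J. Approx. Theory} 187 (2014).

\bibitem{BBK} V. Babenko, Yu. Babenko, and N. Kriachko, Inequalities of Hardy--Littlewood--P\'olya type for functions of operators and their applications, {\em J. Math. Anal. Appl.} 444 (2016).

\bibitem{BF} E. E. Berdysheva and M. A. Filatova, On the best approximation of the infinitesimal generator of a contraction semigroup in a Hilbert space, {\em Ural Math. J.} 3 (2017).

\bibitem{Che} P. R. Chernoff, Optimal Landau--Kolmogorov inequalities for dissipative operators in Hilbert and Banach spaces, {\em Adv. Math.} 34 (1979).

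\bibitem{Don} D. L. Donoho, Statistical estimation and optimal recovery, {\em Ann. Statist.} 22 (1994).

\bibitem{Dur} P. L. Duren, {\em Theory of $H^p$ Spaces}, Academic Press, 1970.

\bibitem{FL} S. Foucart and C. Liao, Radius of information for two intersected centered hyperellipsoids and implications in optimal recovery from inaccurate data, arXiv:2401.11112.

\bibitem{FLV} S. Foucart, C. Liao, and N. Veldt, On the optimal recovery of graph signals, arXiv:2304.00474.

\bibitem{Gab} V. N. Gabushin, Best approximations of functionals on certain sets, {\em Math. Notes} 8 (1970).

\bibitem{HM} U. Haagerup and M. Musat, The Effros--Ruan conjecture for bilinear forms on $C^*$-algebras, {\em Invent. Math.} 174 (2008).

\bibitem{Kat} T. Kato, On an inequality of Hardy, Littlewood, and P\'olya, {\em Adv. Math.} 7 (1971).

\bibitem{Kri} K. Yu. Krivosheev, On optimal recovery of values of linear operators from information known with a stochastic error, {\em Sb. Math.} 212 (2021).

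\bibitem{Kup} N. P. Kuptsov, Kolmogorov estimates for derivatives in $L_2[0,\infty)$, {\em Trudy Mat. Inst. Steklov.} 138 (1975).

\bibitem{KV} A. B. Kurzhanski and I. V\'alyi, {\em Ellipsoidal Calculus for Estimation and Control}, Birkh\"auser, 1997.

\bibitem{KZ} M. K. Kwong and A. Zettl, {\em Norm Inequalities for Derivatives and Differences}, Lecture Notes in Math. 1536, Springer, 1992.

\bibitem{Lyu} Yu. I. Lyubich, On inequalities between powers of a linear operator, {\em Izv. Akad. Nauk SSSR Ser. Mat.} 24 (1960).

\bibitem{MM} A. A. Melkman and C. A. Micchelli, Optimal estimation of linear operators in Hilbert spaces from inaccurate data, {\em SIAM J. Numer. Anal.} 16 (1979).

\bibitem{Osi} K. Yu. Osipenko, Optimal recovery of linear operators from information of random functions, {\em J. Complexity} (2025).

\bibitem{Pin} M. S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, {\em Problems Inform. Transmission} 16 (1980).

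\bibitem{PS} G. Pisier and D. Shlyakhtenko, Grothendieck's theorem for operator spaces, {\em Invent. Math.} 150 (2002).

\bibitem{Ste} S. B. Stechkin, Best approximation of linear operators, {\em Math. Notes} 1 (1967).

\bibitem{ST} Yu. N. Subbotin and L. V. Taikov, Best approximation of a differentiation operator in $L_2$-space, {\em Math. Notes} 3 (1968).

\bibitem{Wil} J. C. Willems, Least squares stationary optimal control and the algebraic Riccati equation, {\em IEEE Trans. Automat. Control} 16 (1971).

\end{thebibliography}

\section*{Supplementary Material}

This part contains the proofs and examples postponed above.

\vskip 4mm
\paragraph*{{\bf \S 1.} Proof of Lemma \ref{LemMerge}}

Write $A(f)=a^2\|Rf\|^2$ and $B(f)=N^2\|\La f\|^2$.
Taking $\tau = s^2/(1+s^2)$ in \eqref{Fam} and multiplying by $s^2$ gives
$$
s^4A(f) + s^2M(f) + B(f) \ge 0, \qquad s \in \bR, \ f \in F.
$$
Consider a compactly supported $C^1$ piecewise polynomial $\varphi: \bR \to F$.
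It takes values in a finite-dimensional subspace.
Apply the last inequality to the real and imaginary parts of its Fourier transform $\widehat\varphi(s)$ and integrate in $s$.
Plancherel's theorem yields
\begin{equation}
\label{Line}
\int_{-\infty}^\infty \big[ A(\varphi'') + M(\varphi') + B(\varphi) \big] dt \ge 0 .
\end{equation}

We first check that $J$ is finite.
Paths with initial data $(f,g)$ exist, so $J(f,g)<\infty$.
All of them can be continued to $(-\infty,0]$ by one fixed function, so \eqref{Line} gives $J(f,g)>-\infty$.

We next check that $J$ is a quadratic form on $F \times F$.
By \eqref{Line}, the quadratic form $I$ is nonnegative on the space $\mathcal{P}_0$ of paths with zero initial data.
Choose paths $\varphi_{f,g}$ with initial data $(f,g)$ that depend linearly on $(f,g)$.
Let $\ell_{f,g}$ be the restriction to $\mathcal{P}_0$ of $I(\varphi_{f,g},\cdot)$, where $I(\cdot,\cdot)$ is the bilinear form of $I$.
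Then
$$
J(f,g) = I(\varphi_{f,g}) + \inf_{\psi \in \mathcal{P}_0} \big[ 2\ell_{f,g}(\psi) + I(\psi) \big].
$$
Since this infimum is finite, $\ell_{f,g}$ is bounded for the seminorm $I^{1/2}$, and the infimum equals $-\|\ell_{f,g}\|^2$.
The dual norm is Hilbertian, which proves the claim.
Thus
$$
J(f,g) = J_1(f,f) + 2P(f,g) + J_2(g,g)
$$
with bilinear forms $J_1$, $P$, $J_2$, of which $J_1$ and $J_2$ are symmetric.

Given $f,g,h \in F$ and $r>0$, follow $\varphi(t) = f+tg+t^2h/2$ on $[0,r]$ and then continue with an arbitrary path.
This shows that
$$
J(f,g) \le \int_0^r \big[ A(\varphi'') + M(\varphi') + B(\varphi) \big] dt + J(\varphi(r),\varphi'(r)).
$$
The right-hand side is a polynomial in $r$ that equals $J(f,g)$ at $r=0$.
Its derivative at $0$ is therefore nonnegative:
\begin{multline*}
A(h) + M(g) + B(f) + 2J_1(f,g)\\
+ 2P(g,g) + 2P(f,h) + 2J_2(g,h) \ge 0.
\end{multline*}
Taking $g=0$ and rescaling $f$, we obtain
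$$
|P(f,h)| \le aN\|\La f\|\,\|Rh\|.
$$
Hence $P(f,h) = aN\langle W\La f,Rh\rangle$ for a contraction $W$ between the closures of the ranges of $\La$ and $R$, which we extend by zero on the orthogonal complement (take $W=0$ if $aN=0$).
This is \eqref{DefW}.
Taking instead $f=h=0$, we obtain $M(g)+2P(g,g) \ge 0$, which is \eqref{Cert}.
\qed

\vskip 4mm
\paragraph*{{\bf \S 2.} Proof of Lemma \ref{LemReg}}

Let $\mathcal{H}$ be the Hilbert space obtained from $H_R \times H_\La$, with the seminorm $\Phi^{1/2}$, by quotienting and completing.
Denote by $[u,v]$ the class of $(u,v)$.
Let $\Pi$ be the orthogonal projector onto the closure $\mathcal{V}$ of $\{[Rf,\La f] : f \in F\}$.
By \eqref{Cert}, there is a contraction $Z: \mathcal{V} \to H_Q$ with $Z[Rf,\La f] = Qf$.

The quantity $\Phi(Rf,\La f-y)$ is the squared distance from $[Rf,\La f]$ to $[0,y]$.
Along any minimizing sequence, $[Rf_j,\La f_j]$ thus converges to $\Pi[0,y]$.
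So $\Delta_W(y) = Z\Pi[0,y]$ is well defined and linear.
Finally,
$$
Qf - \Delta_W(y) = Z\Pi[Rf,\La f-y],
$$
and \eqref{Err} follows from $\Phi(u,v) \le (a\|u\|+N\|v\|)^2$.
\qed

\vskip 4mm
\paragraph*{{\bf \S 3.} Three examples}

In each example, $F=\bR^2$, $\eps=N=1$, and \eqref{Add} holds with $a=1$.

{\em The cross term is needed.}
Let $R={\rm Id}$, $\La={\rm diag}(1,2)$, and $Q=R+\La$.
Minimizing $\gamma\|Rf\|^2+\|\La f-y\|^2$ leads to the recovery map ${\rm diag}(2/(\gamma+1),6/(\gamma+4))$.
Its norm is at most $1$ only if $\gamma \ge 2$.
Its error at $(1,0)$ is then $2\gamma/(\gamma+1) \ge 4/3$, whereas $E(1) \le 1$.

{\em The norms of $H_R$ and $H_\La$ must be Hilbertian.}
Let $u_1,u_2,u_3$ be unit vectors with sum zero, let $x_i=\langle f,u_i\rangle$, and let $Q=\sqrt3\,{\rm Id}$.
Since $\sum x_i=0$,
$$
\Big(\sum |x_i|\Big)^2 \ge 2\sum x_i^2 = \|Qf\|^2 .
$$
Let one of $R$, $\La$ be $f \mapsto x_1$, and let the other be $f \mapsto (x_2,x_3)$ with the $\ell_1$-norm.
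If $E(1) \le 1$, then $Q=\sum z_iu_i^\top$ with $\|z_i\| \le 1$.
Taking traces gives the false inequality $2\sqrt3 \le 3$.

{\em The norm of $H_Q$ must be Hilbertian.}
Let $R=Q={\rm Id}$ and $\La f=f_1$, with errors measured by $\|f\|_\diamond = \|f\|_2+|f_1|$.
If $E(1) \le 1$, there is a $z$ with $\|z\|_\diamond \le 1$ and $\|f-f_1z\|_\diamond \le \|f\|_2$ for all $f$.
Averaging over $f=(\pm s,1)$ gives $1+|s|\,|1-z_1| \le \sqrt{1+s^2}$.
Letting $s \to 0$ forces $z_1=1$, so $\|z\|_\diamond \ge 2$, a contradiction.

\vskip 4mm
\paragraph*{{\bf \S 4.} Proof of Theorem \ref{ThmRandom}}

The minimum over $N$ exists because $N \mapsto a_N$ is lower semicontinuous.
Since $\Delta_W$ is linear and $\bE e=0$, Theorem~\ref{ThmMain} gives ${\rm mse}(\Delta_W) \le \eps^2a_N^2+\eta^2N^2$.

For the lower bound, rescale $R$ and $\La$ so that $\eps=\eta=1$.
Set
\begin{align*}
\cC & = {\rm conv}\{ (\|\La f\|,\|Qf\|) : f \in \cK \},\\
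\nu & = \sup_{(\delta,w) \in \cC} \frac{w}{\sqrt{1+\delta^2}} .
\end{align*}
We shall prove three statements:\\
{\bf a)}~$\min_N (a_N^2+N^2) \le \nu^2$;\\
{\bf b)}~${\rm mse}(\Delta) \ge \nu^2$ for every $\Delta$, if $F$ is finite-dimensional and $R$, $\La$ are injective;\\
{\bf c)}~the same inequality holds in general.

{\em Justification of }{\bf a)}.
Assume that $\nu<\infty$.
Separate $\cC$ from the open convex set $\{(\delta,w) \in \bR^2 : w>\nu\sqrt{1+\delta^2}\}$.
The separating line cannot be vertical, so there are $a,b \in \bR$ with
$$
w \le a+b\delta \ \mbox{ on } \cC,
\qquad
a+b\delta \le \nu\sqrt{1+\delta^2} \ \mbox{ on } \bR .
$$
Since $(0,0) \in \cC$, we have $a \ge 0$, and the second inequality then gives $a^2+b^2 \le \nu^2$.
The first one gives $a_N \le a$ for $N=\max\{b,0\}$.
\qed

{\em Justification of }{\bf b)}.
Assume that $\nu>0$.
The set $\cC$ is now compact, so $\nu$ is attained at some $(\bar\delta,\bar w)$, and $\bar\delta>0$ because $\La$ is injective.
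The line found in {\bf a)} passes through this point, so it is tangent to the hyperbola there.
Writing $N$ for its slope, we get
$$
a = \frac{\nu}{\sqrt{1+\bar\delta^2}}, \qquad N = a\bar\delta, \qquad a\bar w = \nu^2 .
$$
Moreover, \eqref{Add} holds for this pair $(a,N)$.

The point $(\bar\delta,\bar w)$ is a convex combination of generators of $\cC$, all of which must lie on the line.
Two of them suffice, possibly equal.
So there are $f_1,f_2 \in \cK$ and $\la_1,\la_2>0$ with $\la_1+\la_2=1$ such that $\delta_i=\|\La f_i\|$ and $w_i=\|Qf_i\|$ satisfy
$$
\delta_1 \ge \delta_2, \qquad w_i = a+N\delta_i, \qquad \la_1\delta_1+\la_2\delta_2=\bar\delta .
$$
By \eqref{Add}, the vectors $u_i=Rf_i$ have norm $1$.
In particular $\delta_i>0$, and we set $v_i=\La f_i/\delta_i$.
Let $W$ be given by Lemma~\ref{LemMerge}.
Evaluating \eqref{Cert} at $f_i$ yields $\langle Wv_i,u_i\rangle \ge 1$, which forces $Wv_i=u_i$ and $W^*u_i=v_i$.
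It follows that the two angles agree:
$$
\rho := \langle u_1,u_2\rangle = \langle v_1,W^*u_2\rangle = \langle v_1,v_2\rangle .
$$

We now draw $f$ at random.
Let $\sigma_1=\pm\sqrt{\la_1}$ with equal probabilities.
Given $\sigma_1$, let $\sigma_2$ be the mean-zero random variable supported on the two roots of
\begin{equation}
\label{Roots}
\sigma_2^2 + 2\rho\sigma_1\sigma_2 = \la_2 .
\end{equation}
It exists because these roots have opposite signs, and it satisfies $\bE[\sigma_2^2 \,|\, \sigma_1]=\la_2$.
By \eqref{Roots}, the element $f=\sigma_1f_1+\sigma_2f_2$ always satisfies $\|Rf\|=1$.

For the noise, we use nested erasures, as in \cite{Kri}.
Let $U$ be uniform on $[0,1]$ and independent of $\sigma=(\sigma_1,\sigma_2)$.
Put $p_i=N\delta_i/w_i$, so that $0<p_2 \le p_1<1$, and
$$
y = \sum_{i=1}^2 \frac{\mathbf{1}_{\{U<p_i\}}}{p_i} \sigma_i \La f_i,
\qquad e = y-\La f .
$$
Clearly $\bE[e \,|\, \sigma]=0$.
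The covariance of $\mathbf{1}_{\{U<p_i\}}/p_i$ and $\mathbf{1}_{\{U<p_j\}}/p_j$ is
$$
\frac{1}{\max\{p_i,p_j\}}-1 = \frac{a}{N\max\{\delta_i,\delta_j\}} .
$$
Using $\langle v_1,v_2\rangle=\rho$ and \eqref{Roots} once more, we find
$$
\bE\big[\|e\|^2 \,|\, \sigma\big]
= \frac aN \big[ \delta_1\sigma_1^2 + \delta_2(2\rho\sigma_1\sigma_2+\sigma_2^2) \big]
= \frac{a\bar\delta}{N} = 1 .
$$
Each value of $\sigma$ thus gives an admissible pair $(f,e)$, so ${\rm mse}(\Delta) \ge \bE\|Qf-\Delta(y)\|^2$.

On the event $p_2 \le U<p_1$, the vector $y$ depends only on $\sigma_1$, so the conditional mean squared error is at least $\la_2w_2^2$.
On the event $U \ge p_1$, we have $y=0$, so it is at least $\bE\|Qf\|^2=\la_1w_1^2+\la_2w_2^2$.
Since $1-p_i=a/w_i$, we conclude that
$$
{\rm mse}(\Delta) \ge \sum_{i=1}^2 (1-p_i)\la_iw_i^2 = a\bar w = \nu^2 .
$$
\qed

{\em Justification of }{\bf c)}.
Fix $(\delta,w) \in \cC$, a convex combination of the generators coming from $g_1,\ldots,g_d \in \cK$.
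On the span of these elements, choose an injective linear map $\iota$ into $\bR^d$.
For $\gamma>0$, replace $R$ and $\La$ by $R_\gamma=(R,\gamma\iota)$ and $\La_\gamma=(\La,\gamma\iota)$.

In this new problem, the map $(y,y') \mapsto \Delta(y)$ has mean squared error at most ${\rm mse}(\Delta)$.
By {\bf b)}, we obtain ${\rm mse}(\Delta) \ge \nu_\gamma^2$, where $\nu_\gamma$ is the corresponding supremum.
Testing with the elements $g_j/\max\{1,\|R_\gamma g_j\|\}$ shows that $\liminf_{\gamma \to 0}\nu_\gamma \ge w/\sqrt{1+\delta^2}$.
It remains to take the supremum over $\cC$.
\qed

\vskip 4mm
\paragraph*{{\bf \S 5.} Equality is attained in \eqref{Kol}}

Equip $F$ with the Hilbert norm defined by $\|f\|_F^2=(1-\theta)\|f\|^2+\theta\|f^{(n)}\|^2$.
The form $\|f^{(k)}\|^2$ is represented by a positive semidefinite operator $S$ on $F$.
The weighted arithmetic-geometric mean inequality gives $\|S\| \le K^2$.
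Equality holds because any nonzero $f$ can be dilated to satisfy $\|f\|=\|f^{(n)}\|$.

On the subspace of codimension $n$ where $f(0)=\cdots=f^{(n-1)}(0)=0$, extension by zero and Plancherel's theorem give $\|f^{(k)}\| \le \|f\|_F$.
So the spectral subspace of $S$ for $(1,\infty)$ has dimension at most $n$, and $K^2$ is an eigenvalue provided that $K>1$.

The function $e^{-x}$ shows that $K \ge 1$.
If $K=1$, it would be an eigenvector of $S$ with eigenvalue $1$.
Pairing with $e^{-tx}$ would then give $t^k=1-\theta+\theta t^n$ for all $t>0$, which is false.

A unit eigenvector $f_*$ for $K^2$ gives equality both in \eqref{Kol} and in the mean inequality, so $\|f_*\|=\|f_*^{(n)}\|=1$.
Conversely, any extremal function so normalized is such an eigenvector.
The eigenvalue equation implies a linear differential equation with constant coefficients, so $f_*$ is an exponential polynomial.

\vskip 4mm
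\paragraph*{{\bf \S 6.} Proof of Lemma \ref{LemSpan}}

For each $t>0$, \eqref{Kol} implies the semidefinite inequality
$$
K^{-2}\|h^{(k)}\|^2 \le (1-\theta)t^{2k}\|h\|^2 + \theta t^{2k-2n}\|h^{(n)}\|^2
$$
on $F$, with equality at $h=f_t$.
Hence $f_t$ lies in the kernel of the difference of the two sides.
In terms of the positive semidefinite kernels
\begin{align*}
G_0(s,t) & = (1-\theta)\langle f_s,f_t\rangle,\\
G_k(s,t) & = K^{-2}\langle f_s^{(k)},f_t^{(k)}\rangle,\\
G_n(s,t) & = \theta\langle f_s^{(n)},f_t^{(n)}\rangle,
\end{align*}
this fact and symmetry give
\begin{equation}
\label{EL}
G_k = t^{2k}G_0 + t^{2k-2n}G_n = s^{2k}G_0 + s^{2k-2n}G_n .
\end{equation}

We change variables according to the size of $k$.
\begin{itemize}
\item If $2k \le n$, set $\alpha=k/(n-k)$, $(\xi,\zeta)=(s^{2n-2k},t^{2n-2k})$, and $(G,G')=(G_0,G_n)$.
\item If $2k>n$, set $\alpha=(n-k)/k$, $(\xi,\zeta)=(s^{-2k},t^{-2k})$, and $(G,G')=(G_n,G_0)$.
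\end{itemize}
In both cases $0<\alpha \le 1$, and \eqref{EL} reads $G_k=\xi^\alpha G+\xi^{-1}G'=\zeta^\alpha G+\zeta^{-1}G'$.
Let $L_\beta(\xi,\zeta)=(\xi^\beta-\zeta^\beta)/(\xi-\zeta)$.
Solving for $G'$ and $G_k$ off the diagonal, and using continuity on it, we get the pointwise identities
\begin{equation}
\label{Schur}
G' = \xi\zeta L_\alpha\, G, \qquad G_k = L_{1+\alpha}\, G .
\end{equation}

We need two classical properties of these Loewner kernels.
First, $L_\beta$ is positive semidefinite for $0 \le \beta \le 1$.
This is clear at the endpoints, and otherwise
$$
L_\beta(\xi,\zeta) = \frac{\sin\pi\beta}{\pi}\int_0^\infty \frac{u^\beta\,du}{(\xi+u)(\zeta+u)} .
$$
As $L_\alpha(1,1)=\alpha$, the Cauchy--Schwarz inequality gives, in the order of kernels,
\begin{equation}
\label{CS}
L_\alpha(\xi,1)L_\alpha(\zeta,1) \preceq \alpha L_\alpha(\xi,\zeta).
\end{equation}
Second, $L_{1+\alpha}=\xi^\alpha+\zeta^\alpha-(\xi\zeta)^\alpha L_{1-\alpha}$.
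So the quadratic form of $L_{1+\alpha}$ is nonpositive on coefficient vectors with sum zero, and it cannot be positive definite on any plane.
As $L_{1+\alpha}(1,1)=1+\alpha>0$, the Gram determinant of any coefficient vector with the point mass at $1$ is nonpositive.
This means that
\begin{equation}
\label{RCS}
(1+\alpha)L_{1+\alpha}(\xi,\zeta) \preceq L_{1+\alpha}(\xi,1)L_{1+\alpha}(\zeta,1).
\end{equation}

Put $\mu(\xi)=1/L_{1+\alpha}(\xi,1)$ and note that $1-\mu(\xi)=\xi L_\alpha(\xi,1)\mu(\xi)$.
By the Schur product theorem, \eqref{CS} and \eqref{RCS} may be multiplied pointwise by positive semidefinite kernels.
From \eqref{Schur} and \eqref{RCS}, we obtain
$$
\mu(\xi)\mu(\zeta)\,G_k \preceq \frac{1}{1+\alpha}\,G .
$$
Multiplying by $\xi\zeta L_\alpha(\xi,1)L_\alpha(\zeta,1)$ and using \eqref{CS} and \eqref{Schur}, we also obtain
$$
(1-\mu(\xi))(1-\mu(\zeta))\,G_k \preceq \frac{\alpha}{1+\alpha}\,G' .
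$$
If $2k \le n$, then $\mu(\xi)=m(s)$ and $1/(1+\alpha)=1-\theta$.
If $2k>n$, then $\mu(\xi)=1-m(s)$ and $1/(1+\alpha)=\theta$.
Either way, we have shown that
\begin{align*}
m(s)m(t)\,G_k & \preceq (1-\theta)\,G_0,\\
(1-m(s))(1-m(t))\,G_k & \preceq \theta\,G_n .
\end{align*}
Evaluating these at the coefficients $(c_j)$ gives the two announced inequalities.
\qed

\vskip 4mm
\paragraph*{{\bf \S 7.} Proof of Lemma \ref{LemDense}}

We work with complex scalars; taking real parts at the end gives the result.
The inequality $\|h^{(k)}\| \le K\|h\|_F$ of \S 5 remains valid for complex $h$.

Let $\cS=\{0<{\rm Re}\,z<n\}$.
The function $\psi(z)=\tan(\pi(z-n/2)/(2n))$ maps $\cS$ conformally onto the unit disk.
Let $H^2(\cS)$ consist of the functions $X$ for which $(X\circ\psi^{-1})\,((\psi^{-1})')^{1/2}$ belongs to the Hardy space of the disk.
We equip it with the $L_2$-norm on the two boundary lines.
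We use two standard facts \cite{Dur}.
Every nonzero $X \in H^2(\cS)$ is the product of an inner function and an outer function.
By Beurling's theorem, a closed subspace that contains an outer function and is invariant under multiplication by $\psi$ is the whole space.

Invariance under all multipliers $t^z$, $t>0$, implies invariance under $\psi$.
Indeed, for real $z_0 \notin [0,n]$, the multiplier $(z-z_0)^{-1}$ is a convergent Laplace integral of the multipliers $t^z$.
Moreover, the partial sums of
$$
\tan\omega = \sum_{j \ge 0} \frac{2\omega}{(j+1/2)^2\pi^2-\omega^2}
$$
converge pointwise on $|{\rm Re}\,\omega| \le \pi/4$.
They are uniformly bounded there, because the $j$th denominator has real part at least $(j+1/2)^2\pi^2/2+({\rm Im}\,\omega)^2$.
So multiplication by $\psi$ is a strong limit of linear combinations of the multipliers $(z-z_0)^{-1}$.

We now identify $F$ with $H^2(\cS)$.
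Finite sums $h=\sum_j c_je^{-t_jx}$ with $t_j>0$ are dense in $F$.
Indeed, they are dense in $L_2(0,\infty)$, and the isomorphism $({\rm Id}-d/dx)^n$ from $F$ onto $L_2(0,\infty)$ maps this class onto itself.
For such a sum and for $j=0,k,n$, the formula $\int_\bR e^{iuy}\,dy/\cosh\pi y = 1/\cosh(u/2)$ gives
$$
\|h^{(j)}\|^2 = \int_\bR \Big| \sum_l c_l\, t_l^{\,j-1/2+iy} \Big|^2 \frac{dy}{2\cosh\pi y} .
$$
Let $O \in H^2(\cS)$ be an outer function with $|O|^2=1/(2\cosh\pi y)$ on both boundary lines.
It exists because $|y|$ is integrable for harmonic measure.
Put $X_h(z)=O(z)\sum_l c_lt_l^{\,z-1/2}$.
Then
\begin{align*}
\|h\|^2 & = \int_\bR |X_h(iy)|^2dy,\\
\|h^{(n)}\|^2 & = \int_\bR |X_h(n+iy)|^2dy,\\
\|h^{(k)}\|^2 & = \int_\bR |X_h(k+iy)|^2 \frac{dy}{2|O(k+iy)|^2\cosh\pi y} .
\end{align*}
Hence $h \mapsto X_h$ extends to an isomorphism from $F$ onto a closed subspace of $H^2(\cS)$.
All three identities persist; for the third, note that convergence in $H^2(\cS)$ implies pointwise convergence in $\cS$.
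The dilation $h \mapsto t^{1/2}h(t\,\cdot)$ corresponds to multiplication by $t^z$.
The range is invariant under these multipliers and contains $O$, so it is all of $H^2(\cS)$.

Finally, factor $X_{f_*}=\Theta X_h$, with $\Theta$ inner, $h \in F$, and $X_h$ outer.
The first two identities give $\|h\|=\|h^{(n)}\|=1$.
If $\Theta$ were not constant, then $|\Theta|<1$ in $\cS$, and the third identity would give $\|h^{(k)}\|>\|f_*^{(k)}\|=K$, which is impossible.
So $X_{f_*}$ is outer, and the functions $X_{f_t}=t^zX_{f_*}$ span a dense subspace of $H^2(\cS)$.
\qed

\end{document}
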